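# A randomized Krasnoselskii-type algorithm of optimal complexity for combinations of inverse strongly monotone variational inequalities with unknown constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for a convex combination $\sum_{i=1}^N a_iA_i$ of $\xi_i$-inverse strongly monotone operators in a real Hilbert space, when the constants $\xi_i$ are unknown. Given a bound $L$ on $\sum a_i/\xi_i$ and a bound $R$ on the initial distance to the solution set, let $\kappa=LR/\varepsilon\ge 8$. We construct a randomized Krasnoselskii-type algorithm with linesearch that reaches root-mean-square residual $\varepsilon$ with $O(N\kappa^{1/3}+\kappa)$ expected evaluations of single operators. In infinite dimension no randomized algorithm improves this by more than a constant factor, even if the operators have a common zero. Hence no linesearch recovers the cost $N+\kappa$ that is attainable, up to logarithms, with known constants. The same idea gives the optimal order $N\varepsilon^{-2/3}+\varepsilon^{-2}$ for the gap function of a sum of bounded monotone operators on a bounded set, when only the sum of their bounds is known.

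*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 68Q25.

*Keywords:* variational inequality, inverse strongly monotone operator, linesearch, Krasnoselskii iteration, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. The variational inequality for $A:H\to H$ asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
We write $VI(C,A)$ for its solution set. The operator $A$ is *$\xi$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2$ for all $x,y$.

In 2013, Kangtunyakarn [10] studied (1.1) for a convex combination of operators. Let $A_i$ be $\xi_i$-inverse strongly monotone, $a_i>0$ and $\sum_{i=1}^Na_i=1$. Then
$$VI\Big(C,\sum_{i=1}^Na_iA_i\Big)=\bigcap_{i=1}^NVI(C,A_i)\tag{1.2}$$
whenever the right side is nonempty [10, 11]. In 2021, Kheawborisut and Kangtunyakarn [11] combined (1.2) with the subgradient extragradient method [6], using a stepsize that depends on $\min_i\xi_i$. In 2024, Kheawborisut and Khuangsatung [12] asked for a linesearch in its place. Their inertial Krasnoselskii-type method reduces the stepsize $\tau$ until
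$$\tau\sum_{i=1}^Na_i\|A_iw_n-A_iy_n\|\le\mu\|w_n-y_n\|.\tag{1.3}$$
This rule needs none of the $\xi_i$, but each trial evaluates all $N$ operators.

To compare costs, put $B=\sum a_iA_i$ and fix $x_0\in C$. We seek $x\in C$ whose *residual* $\operatorname{dist}(0,Bx+N_C(x))$ is at most $\varepsilon$, and we count evaluations of single operators. Let
$$L\ge\sum_{i=1}^N\frac{a_i}{\xi_i},\qquad R\ge\operatorname{dist}(x_0,VI(C,B)),\qquad\kappa=\frac{LR}{\varepsilon}.$$

In 2020, Diakonikolas [7] showed that for one operator the cost is of order $\kappa$, up to logarithms, even if the constant is unknown; see also [14]. Applied to $B$, this gives $N\kappa$.

If the $\xi_i$ are known, one can split $a_iA_i$ into $\lceil Na_i/(\xi_iL)\rceil$ equal parts, regularize, and apply a variance reduced method [3]. The cost is then $N+\kappa$, up to logarithms. Related residual bounds appear in [4, 18]. Without the $\xi_i$ this splitting is unavailable, and under uniform sampling these guarantees are no better than $N\kappa$ in the worst case. For convex minimization, Zhao, Lyu and Kolar [17] learn the sampling distribution online. Their rates contain an extra term that compares it with the ideal distribution.

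**Question.** What is the least cost of solving the combined problem when the $\xi_i$ are unknown? Can a linesearch recover $N+\kappa$?

We prove that, for randomized algorithms in infinite dimension that are given $L$ and $R$, and for $\kappa\ge8$, the least worst-case cost is
$$\Theta\big(N\kappa^{1/3}+\kappa\big),\tag{1.4}$$
with no logarithmic factors. At $\kappa=N$, for example, ignorance of the constants raises the cost from about $N$ to $N^{4/3}$. The best earlier bound known to us is $N^2$.

The main part of (1.4) is the upper bound. Nesterov's acceleration fails for inverse strongly monotone operators, since one operator already requires order $\kappa$ evaluations. Nevertheless, the equivalent of $O(\kappa^{1/3})$ passes through the family suffices when $N\ge\kappa^{2/3}$. The algorithm uses no inertia, and this number of passes is necessary even for gradients of convex functions. The hypothesis on the individual operators matters: under the usual mean-square version of it, order $\kappa^{1/2}$ passes are necessary.

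The closest earlier work is that of Carmon, Jambulapati, Jin and Sidford [5] on minimizing the maximum of $N$ convex functions. They make one full pass per small ball and use accelerated convex minimization to limit the number of balls. We also make one pass per ball, but limit the number of balls by Krasnoselskii averaging, which needs no objective function. Our lower bounds adapt their idea of hiding the links of a chain among the components, together with the flat regions of [15]. We also use control variates [9], weights built from accumulated squares [8], and recursive regularization [1]. Averaging a fast iterate with a slow one occurs in [16].

Section 2 fixes notation, and Section 3 proves the upper bound. Section 4 treats unknown $L$ and $R$, the common solution problem of [12], and bounded monotone operators. Section 5 gives the examples that prove the lower bounds.

## 2. Preliminaries

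Put $B_i=a_iA_i$ and $L_i=a_i/\xi_i$, so that $B=\sum B_i$ and
$$\|B_ix-B_iy\|^2\le L_i\langle B_ix-B_iy,x-y\rangle\quad(x,y\in H),\qquad\sum_{i=1}^NL_i\le L.\tag{2.1}$$
We allow $L_i=0$, which means that $B_i$ is constant. The Cauchy–Schwarz inequality controls the sum appearing in (1.3):
$$\Big(\sum_i\|B_ix-B_iy\|\Big)^2\le L\langle Bx-By,x-y\rangle.\tag{2.2}$$
Thus the constants in (2.1) add when operators are added, and $I-B/L$ is nonexpansive. We assume that $\Omega=VI(C,B)$ is nonempty. A common solution is not required.

An *evaluation* chooses an index $i$ and a point $x\in H$ and returns $B_ix$. An algorithm learns about the operators only through evaluations. Its choices and its output are Borel functions of a random seed and the earlier answers. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. All constants in $O(\cdot)$ are absolute.

**Lemma 2.1.** ([2, Chapter 23]) *For $\mu>0$ and $u\in H$ there is a unique $p=p(\mu,u)\in C$ with $\mu(u-p)\in Bp+N_C(p)$. Moreover, $\|p-u\|\le\operatorname{dist}(u,\Omega)$, and $p(\mu,u)\to P_\Omega u$ strongly as $\mu\to0$.*

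We approximate both $p$ and the vectors $B_ip$. For $y\in H$ and $h=(h_1,\dots,h_N)\in H^N$, define
$$e_{\mu,u}(y,h)=\Big(\|y-p\|^2+\frac1{L\mu}\Big(\sum_i\|h_i-B_ip\|\Big)^2\Big)^{1/2},\qquad p=p(\mu,u).$$

**Lemma 2.2.** *Let $p=p(\mu,u)$, $p'=p(\mu',u')$ and $\zeta=\mu'(p-u')-\mu(p-u)$. Then $\|p-p'\|\le\|\zeta\|/\mu'$, and*
$$e_{\mu',u'}(y,h)\le\max\{1,\sqrt{\mu/\mu'}\}\,e_{\mu,u}(y,h)+\|\zeta\|/\mu'.$$

*Proof.* Monotonicity of $N_C$ gives
$$\langle Bp-Bp',p-p'\rangle+\mu'\|p-p'\|^2\le\langle\zeta,p-p'\rangle.$$
By (2.2), the number $\sigma=e_{\mu',u'}(p,(B_ip)_i)$ satisfies $\mu'\sigma^2\le\|\zeta\|\sigma$. Hence $\|p-p'\|\le\sigma\le\|\zeta\|/\mu'$. The triangle inequality gives the second assertion. □

## 3. Main result

We first give a procedure that reduces $e_{\mu,u}$ by a fixed factor. It samples one operator at a time, with weights that it learns. If a sampled value is too large for its weight, the procedure uses a value from a nearby point instead. By monotonicity, the resulting error is controlled by the distance to that point. To keep such points available, all operators are evaluated whenever the iterate leaves a small ball.

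The procedure has parameters $0<\mu\le L$ and $\rho>0$. **We state and analyze it for $\mu=\rho=1$.** In general, apply it to the operators $x\mapsto B_i(\rho x)/(\mu\rho)$ on $C/\rho$, with data $u/\rho$, $y/\rho$, $h/(\mu\rho)$, and scale the output back. This replaces $L$ by $L/\mu$ and divides $e_{\mu,u}$ by $\rho$.

Put
$$K=L^{1/3}\ge1,\qquad r=K^{-1/2},\qquad\Lambda=(72\cdot3000)^2.$$
Append zero operators, with $L_i=0$ and $h_i=0$, until $N\ge\Lambda K^2$. This changes neither $p$ nor $e_{\mu,u}$.

**Algorithm 1:**

**Initialization:** Given $u\in H$, $y\in C$ and $h\in H^N$, set $x=c=y$. For every $j$, set $m_j=1$ and $w_j=y$, and evaluate $B_jw_j$.

**Step 1:** Compute
$$\lambda_j=\max\{m_j,\|B_jw_j-h_j\|^{2/3}\},\qquad\tau=\frac1{K\sum_j\lambda_j}.$$
Draw $i$ with probability $\lambda_i/\sum_j\lambda_j$. Put $\lambda=\lambda_i$ and $s=1/(K\lambda)$.

**Step 2:** Choose $g$ by the first rule that applies.

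- **(a)** If $\lambda>Km_i$, let $g=B_iw_i$.
- **(b)** If $\|B_ix-h_i\|\le5\lambda^{3/2}$, let $g=B_ix$. If also $\|B_ix-h_i\|<\|B_iw_i-h_i\|$, replace $w_i$ by $x$.
- **(c)** Otherwise, find $z$ by the linesearch below. Let $g$ be the point of the segment $[B_iz,B_ix]$ nearest to $B_ix$ with $\|g-h_i\|=5\lambda^{3/2}$.

**Step 3:** Compute
$$x^+=P_C\Big(\frac{x+\tau(u-\sum_jh_j)-s(g-h_i)}{1+\tau}\Big),$$
and replace $m_i$ by $m_i^+=\big(m_i^2+\|g-h_i\|^2/\lambda\big)^{1/2}$.

**Step 4:** If $\|x^+-c\|\le r$, set $x=x^+$. Otherwise perform an *averaging*: replace $x$, $c$ and every $w_j$ by $\frac12(c+x^+)$, and evaluate every $B_jw_j$.

**Step 5:** Let $S=\sum\tau$, summed over all iterations so far. If $S<\Lambda$, go to Step 1. Otherwise return
$$y^+=\frac1S\sum\tau x^+,\qquad h_i^+=h_i+\frac{\sum^{(i)}s(g-h_i)}{\max\{S_i,\Lambda/2\}}.$$
Here $\sum^{(i)}$ runs over the iterations in which $i$ was drawn, and $S_i=\sum^{(i)}s$.

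**Linesearch:** Put $t=r\lambda^{-3/2}$ and $F(z)=z-x+t(B_iz-h_i)$. Start with $z=w_i$ and $\gamma=1$. While $\|F(z)\|>1/K$, form $z'=z-\gamma F(z)$ and test
$$\|F(z')\|^2\le(1-\gamma)\|F(z)\|^2.\tag{3.1}$$
If (3.1) holds, replace $z$ by $z'$. Otherwise halve $\gamma$.

We call iterations of types (a) and (c) *exceptional*. In Step 1 we always have
$$\|x-c\|\le r,\qquad\|w_j-c\|\le r,\qquad\|B_jw_j-h_j\|\le\lambda_j^{3/2}.\tag{3.2}$$
Also $\tau\le1/(KN)\le1/(\Lambda L)$, so $S\le2\Lambda$ throughout.

**Lemma 3.1.** *The linesearch stops after $O(K+L_i/\lambda)$ evaluations. Its output satisfies*
$$\|B_iz-h_i\|\le5\lambda^{3/2},\qquad\|z-x\|\le6r,\qquad\langle B_iz-h_i,x-z\rangle\ge-\frac{\lambda^{3/2}}{4K^{3/2}}.$$
*In particular, rule (c) is well defined.*

*Proof.* The map $F$ is $1$-strongly monotone and $(1+tL_i)^{-1}$-inverse strongly monotone. Write $\Delta=F(z')-F(z)$. If $\gamma(1+tL_i)\le1$, then
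$$\|F(z')\|^2=\|F(z)\|^2-\frac2\gamma\langle\Delta,z'-z\rangle+\|\Delta\|^2\le\|F(z)\|^2-\frac1\gamma\|z'-z\|^2,$$
which is (3.1). Hence $\gamma\ge1/(2+2tL_i)$ at all times. By (3.2), $\|F(w_i)\|\le3r$. The number of trials is therefore
$$O\big((1+tL_i)\ln(3\sqrt K)\big)=O(K+L_i/\lambda).$$

At termination, $\|F(z)-F(w_i)\|\le4r$. This difference is the sum of $z-w_i$ and $t(B_iz-B_iw_i)$, whose inner product is nonnegative. So each of these vectors has norm at most $4r$, and (3.2) gives the first two bounds. Finally, with $b=B_iz-h_i$,
$$\langle b,x-z\rangle=t\|b\|^2-\langle b,F(z)\rangle\ge-\frac{\|F(z)\|^2}{4t}\ge-\frac{\lambda^{3/2}}{4K^{3/2}}.\qquad\square$$

**Lemma 3.2.** *Every iteration satisfies*
$$s^2\|g-h_i\|^2\le7(m_i^+-m_i)/K^2.$$
*An exceptional iteration also satisfies $\lambda\le7(m_i^+-m_i)$ and $(m_i^+)^2\ge2m_i^2$. For each $i$, the sum of $1/\lambda$ over the exceptional iterations with index $i$ is at most $4$.*

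*Proof.* Put $v=\|g-h_i\|$. Since $v\le5\lambda^{3/2}$ and $m_i\le\lambda$, we have $m_i^++m_i\le(\sqrt{26}+1)\lambda\le7\lambda$. Thus $m_i^+-m_i\ge v^2/(7\lambda^2)$, which is the first assertion.

In an exceptional iteration $v\ge\lambda^{3/2}$, which gives the next two. After $k$ exceptional iterations with index $i$ we have $\lambda_i\ge m_i\ge2^{k/2}$, and $\sum_{k\ge0}2^{-k/2}<4$. □

Put $p=p(1,u)$, $d_i=h_i-B_ip$ and $G=\sum_i\|d_i\|$.

**Lemma 3.3.** *In every iteration there is $\delta\ge0$ with $\|g-B_ip\|^2\le L_i\delta$ and*
$$s\langle g-B_ip,x-p\rangle\ge s\delta-\chi\Big(\frac{6\|d_i\|}{K^{3/2}\lambda}+\frac{2\lambda}{K^2}\Big),\tag{3.3}$$
*where $\chi=1$ if the iteration is exceptional and $\chi=0$ otherwise.*

*Proof.* Let $\delta(w)=\langle B_iw-B_ip,w-p\rangle\ge0$. By (2.1), $\|B_iw-B_ip\|^2\le L_i\delta(w)$. In case (b), take $\delta=\delta(x)$.

In case (a), take $\delta=\delta(w_i)$. By (3.2),
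$$s\,|\langle B_iw_i-B_ip,x-w_i\rangle|\le2rs\big(\|d_i\|+\lambda^{3/2}\big)=\frac{2\|d_i\|}{K^{3/2}\lambda}+\frac{2\sqrt\lambda}{K^{3/2}}.$$
The last term is at most $2\lambda/K^2$, because $\lambda>K$.

In case (c), write $g=\theta B_ix+(1-\theta)B_iz$ and take $\delta=\theta\delta(x)+(1-\theta)\delta(z)$. Convexity gives $\|g-B_ip\|^2\le L_i\delta$. By Lemma 3.1,
$$\langle g-B_ip,x-p\rangle-\delta=(1-\theta)\langle B_iz-h_i+d_i,x-z\rangle\ge-\frac{\lambda^{3/2}}{4K^{3/2}}-6r\|d_i\|.$$
Multiply by $s$ and use $\lambda,K\ge1$. □

**Proposition 3.4.** *Assume (2.1). Let $0<\mu\le L$, $\rho>0$ and $e=e_{\mu,u}(y,h)$. Algorithm 1 stops almost surely, and*
$$\mathbb E\,e_{\mu,u}(y^+,h^+)^2\le(\rho^2+e^2)/72.$$
*Its expected number of iterations and evaluations is*
$$O\Big(\big(N(L/\mu)^{1/3}+L/\mu\big)\big(1+e^2/\rho^2\big)\Big),$$
*where $N$ is the number of operators before padding.*

*Proof.* Take $\mu=\rho=1$, and let $N$ denote the padded number. Then $e^2=\|y-p\|^2+G^2/L$. Put $\omega=(1+e^2)^{1/2}$.

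We first truncate the run after a fixed number of iterations, so that every random variable takes finitely many values. For the truncated run, let $Q$ be the number of averagings, and put
$$P=\sum\tau\|x^+-p\|^2,\qquad D_i=\sum\nolimits^{(i)}s\delta,\qquad D=\sum_iD_i,\qquad W=K^{-2}\sum_i(m_i-1),$$
using the final values of the $m_i$.

*The basic estimate.* We have $p=P_C\big((p+\tau(u-Bp))/(1+\tau)\big)$. Since $P_C$ is nonexpansive,
$$\begin{aligned}(1+2\tau)\|x^+-p\|^2&\le\Big\|x-p-\tau\sum_jd_j-s(g-h_i)\Big\|^2\\&\le\|x-p\|^2-2s\langle g-B_ip,x-p\rangle+2\Big\langle sd_i-\tau\sum_jd_j,x-p\Big\rangle\\&\quad+2\tau^2G^2+2s^2\|g-h_i\|^2.\end{aligned}\tag{3.4}$$
For each index, its probability times its value of $s$ equals $\tau$. Hence the second inner product has conditional mean zero, and $\mathbb ES_i=\mathbb ES\le2\Lambda$.

Consider the quantity $\|x-p\|^2+\|c-p\|^2$. An averaging lowers it by $\frac12\|x^+-c\|^2>1/(2K)$. Moreover, $\sum2\tau^2G^2\le4G^2/L$. By Lemma 3.2, the last terms of (3.4) sum to at most $14W$, and the error terms of (3.3) sum to at most $24G/\sqrt L+14W$. Summing (3.4) therefore gives
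$$\mathbb E\Big[2P+2D+\frac Q{2K}\Big]\le4e^2+48e+42\,\mathbb EW.\tag{3.5}$$

By Step 3 and Minkowski's inequality,
$$m_i-1\le\sqrt{m_i^2-1}=\Big(K\sum\nolimits^{(i)}s\|g-h_i\|^2\Big)^{1/2}\le\sqrt K\big(\sqrt{L_iD_i}+\|d_i\|\sqrt{S_i}\big).$$
Since $\sum_i\sqrt{L_iD_i}\le\sqrt{LD}$ and $L=K^3$, it follows that
$$\mathbb EW\le\sqrt{\mathbb ED}+e\sqrt{2\Lambda}.$$
Insert this in (3.5) and use $42\sqrt{\mathbb ED}\le\mathbb ED+441$. We obtain
$$\mathbb E\Big[2P+D+\frac Q{2K}\Big]\le600\,\omega^2\sqrt\Lambda,\qquad\mathbb EW\le26\,\omega\sqrt\Lambda.\tag{3.6}$$
In particular, $\mathbb EQ=O(K\omega^2)$ and $\mathbb E\sum_im_i=O(N\omega)$.

*The cost.* We divide the iterations into three classes.

1. Iterations with $\lambda=m_i$. The conditional probability of such an iteration is at most $\tau K\sum_jm_j$. The $m_j$ never decrease, so the expected number of these iterations is at most $2\Lambda K\,\mathbb E\sum_jm_j$.
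2. Iterations of type (b) with $\lambda>m_i$ and $\|g-h_i\|\le m_i^{3/2}$. Here $w_i$ is replaced by $x$, and then $\lambda_i=m_i$ until the next averaging. There are at most $N(Q+1)$ such iterations.
3. All other iterations. They are exceptional, or they satisfy $\lambda\le Km_i$ and $\|g-h_i\|>m_i^{3/2}$. Either way, $m_i^2$ grows by a factor of at least $1+1/K$. There are at most $4K\sum_i\ln m_i$ such iterations.

The initialization and the averagings use $N(Q+1)$ evaluations. By Lemmas 3.1 and 3.2, all linesearches together use $O(K\sum_im_i+L)$ evaluations. The expected total is thus $O(NK\omega^2)$, uniformly in the truncation. Padding increases $NK$ by $O(K^3)=O(L)$, so this is the asserted cost.

By monotone convergence, the algorithm stops almost surely and (3.6) holds for the full run.

*The output.* Convexity gives
$$\mathbb E\|y^+-p\|^2\le\mathbb EP/\Lambda\le300\,\omega^2/\sqrt\Lambda.$$
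With $\bar S_i=\max\{S_i,\Lambda/2\}$, we have
$$h_i^+-B_ip=\Big(1-\frac{S_i}{\bar S_i}\Big)d_i+\frac1{\bar S_i}\sum\nolimits^{(i)}s(g-B_ip).$$
The last term has norm at most $\sqrt{2L_iD_i/\Lambda}$. Therefore
$$\sum_i\|h_i^+-B_ip\|\le Z+\sqrt{2LD/\Lambda},\qquad Z=\sum_{i:\,S_i<\Lambda/2}\|d_i\|.$$

The process $S_i-S$ is a martingale whose increments have conditional variance at most $\tau$. Hence $\mathbb E(S_i-S)^2\le2\Lambda$. Since $S\ge\Lambda$ at termination, Chebyshev's inequality gives $\mathbb P(S_i<\Lambda/2)\le8/\Lambda$. Thus $\mathbb EZ^2\le G\,\mathbb EZ\le8G^2/\Lambda$. Altogether,
$$\mathbb E\,e_{1,u}(y^+,h^+)^2\le\frac{300\,\omega^2}{\sqrt\Lambda}+\frac{16e^2}\Lambda+\frac{4\,\mathbb ED}\Lambda\le\frac{3000\,\omega^2}{\sqrt\Lambda}=\frac{\omega^2}{72}.\qquad\square$$

The main algorithm first decreases the regularization and then increases it again. A *call* replaces $(y,h)$ by the output of Algorithm 1 for the current $\mu,\rho,u$, using fresh randomness.

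**Algorithm 2:**

**Initialization:** Given $x_0\in C$ and $L,R,\varepsilon>0$, put $J=\lceil\log_2(3\kappa)\rceil$ and $\mu_*=2^{-J}L$. Set $u=y=x_0$, $h_i=B_ix_0$ and $\rho=2R$.

**Step 1:** For $\mu=L,L/2,\dots,\mu_*$, make a call.

**Step 2:** For $\mu=2\mu_*,4\mu_*,\dots,L$, replace $u$ by $(u+y)/2$ and $\rho$ by $\rho/4$, and make a call.

**Step 3:** Return $\hat x=P_C(y-By/L)$ and $\hat v=L(y-\hat x)-By+B\hat x$.

**Theorem 3.5.** *Let $B_1,\dots,B_N:H\to H$ satisfy (2.1). Assume that $\Omega\ne\emptyset$, $\operatorname{dist}(x_0,\Omega)\le R$ and $\kappa=LR/\varepsilon\ge1$. Algorithm 2, which uses $L$ and $R$ but none of the $L_i$, returns $\hat x\in C$ and $\hat v\in B\hat x+N_C(\hat x)$ with*
$$\mathbb E\|\hat v\|^2\le\varepsilon^2.$$
*Its expected number of evaluations and projections is $O(N\kappa^{1/3}+\kappa)$.*

*Proof.* Apply Proposition 3.4 conditionally on the past. If $\|e_{\mu,u}(y,h)\|_2\le\rho$ before a call, then this quantity is at most $\rho/6$ afterwards, and the call has expected cost $O(N(L/\mu)^{1/3}+L/\mu)$. We verify the hypothesis by induction.

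Before the first call, Lemma 2.1 and (2.1) give $e_{\mu,u}^2\le2R^2\le\rho^2$.

When $\mu$ is halved in Step 1, Lemma 2.2 applies with $\|\zeta\|/\mu'=\|p-x_0\|\le R$. The new error is at most $\sqrt2R/3+R\le\rho$.

When $\mu$ is doubled in Step 2, we have $\zeta=\mu(p-y)$. The new error is at most $\frac32\cdot\frac\rho6=\frac\rho4$, as required.

The expected total cost is therefore
$$O\Big(\sum_{j=0}^J\big(N2^{j/3}+2^j\big)\Big)=O(N\kappa^{1/3}+\kappa).$$

To bound the residual, number the last call of Step 1 by $k=0$ and the calls of Step 2 by $k=1,\dots,J$. Let $\mu_k=2^k\mu_*$ and $u_k$ be their parameters, $y_k$ their outputs, and $p_k=p(\mu_k,u_k)$. Then $\|y_k-p_k\|_2\le4^{-k}R/3$.

Put $q_k=\mu_k(u_k-p_k)\in Bp_k+N_C(p_k)$. With $\zeta=\mu_k(p_k-y_k)$, Lemma 2.2 gives
$$\|q_{k+1}-q_k\|=\|\mu_{k+1}(p_k-p_{k+1})-\zeta\|\le2\mu_k\|y_k-p_k\|.$$
Since $\|q_0\|\le\mu_*R$, summation yields $\|q_J\|_2\le\frac73\mu_*R$.

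We have $p_J=P_C(p_J-(Bp_J-q_J)/L)$, and both $P_C$ and $I-B/L$ are nonexpansive. Hence
$$\|\hat v\|\le L\|y_J-\hat x\|\le2L\|y_J-p_J\|+\|q_J\|,$$
and so $\|\hat v\|_2\le3\mu_*R\le\varepsilon$. Finally, the definition of $\hat x$ gives $L(y_J-\hat x)-By_J\in N_C(\hat x)$. □

**Remark 3.6.** Run Algorithm 2 with tolerance $\varepsilon/2$, and stop it at four times the bound on its expected cost. By Markov's inequality, it reaches residual $\varepsilon$ with probability at least $1/2$ within a fixed budget $O(N\kappa^{1/3}+\kappa)$. The lower bounds in Section 5 use this formulation.

## 4. Applications

The inclusion $\hat v\in B\hat x+N_C(\hat x)$ holds even if the supplied $L$ and $R$ are wrong. Standard interleaving therefore removes these two parameters.

**Theorem 4.1.** *Assume (2.1) and $\Omega\ne\emptyset$. There is an algorithm, using none of $L_i,L,R$, that almost surely returns a point of residual at most $\varepsilon$. For all valid bounds $L,R>0$ with $\kappa\ge1$, its expected number of evaluations is*
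$$O\big((1+\log^2L)(1+\log^2R)(N\kappa^{1/3}+\kappa)\big).$$

*Proof.* For $(k,l)\in\mathbb Z^2$ with $2^{k+l}\ge\varepsilon$, let process $(k,l)$ repeat Algorithm 2 independently with parameters $2^k,2^l,\varepsilon/2$. By round $n$, give it $\lfloor n/((1+k^2)(1+l^2))\rfloor$ units of work, where a unit is one iteration or one evaluation. The total work by round $n$ is $O(n)$. Stop as soon as some process returns $\|\hat v\|\le\varepsilon$.

For $k=\lceil\log_2L\rceil$ and $l=\lceil\log_2R\rceil$, each repetition succeeds with probability at least $3/4$. By Theorem 3.5, this process needs expected work $O(N\kappa^{1/3}+\kappa)$. □

This applies to the common solution problem of [12].

**Corollary 4.2.** *Let $A_1,\dots,A_N:H\to H$ be inverse strongly monotone, let $T:H\to H$ be nonexpansive, and assume*
$$\Gamma=\bigcap_{i=1}^NVI(C,A_i)\cap\operatorname{Fix}T\ne\emptyset.$$
*Let $B$ be a convex combination of $A_1,\dots,A_N,I-T$ with positive weights. Choose positive numbers with $\mu_n\to0$ and $\varepsilon_n/\mu_n\to0$. Let $x_n$ be the output of Theorem 4.1 for $B+\mu_n(I-x_0)$ with tolerance $\varepsilon_n$. Then $x_n\to P_\Gamma x_0$ strongly, almost surely.*

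*Proof.* The operator $I-T$ is $\frac12$-inverse strongly monotone. For $x\in VI(C,I-T)$ and $q\in\Gamma$,
$$0\ge\langle x-Tx,x-q\rangle\ge\tfrac12\|x-Tx\|^2.$$
So $VI(C,I-T)=C\cap\operatorname{Fix}T$, and (1.2) gives $\Omega=\Gamma$. Strong monotonicity yields $\|x_n-p(\mu_n,x_0)\|\le\varepsilon_n/\mu_n$. Now apply Lemma 2.1. □

The mechanism of Algorithm 1 also works for discontinuous operators. For $x\in C$, let $\operatorname{gap}(x)=\sup_{y\in C}\langle By,x-y\rangle\ge0$.

**Theorem 4.3.** *Let $C$ have diameter at most $1$. In place of (2.1), assume that each $B_i$ is monotone and $\|B_ix\|\le G_i$ on $C$, where $\sum G_i\le1$. For $0<\varepsilon\le1$, there is an algorithm that uses none of the $G_i$ and returns $\bar x\in C$ with $\mathbb E\operatorname{gap}(\bar x)\le21\varepsilon$ after $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ expected evaluations.*

*Proof.* Put $n=\lceil N\varepsilon^{-2/3}+\varepsilon^{-2}\rceil$, $\gamma=1/(\varepsilon n)$ and $r=\varepsilon^{1/3}$. Start with $x=c=x_0$ and $m_i=1/N$. Whenever $c$ is set, evaluate every $B_ic$ and replace $m_i$ by $\max\{m_i,\|B_ic\|\}$. Perform $n$ iterations of the following form.

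1. Draw $i$ with probability $m_i/3$. With the remaining probability, do nothing in this iteration.
2. Let $g=B_ix$ if $\|B_ix\|\le m_i$, and $g=B_ic$ otherwise.
3. Put $x^+=P_C(x-\gamma g/m_i)$. Then double $m_i$ if $\|B_ix\|>m_i$.
4. Update $x$ and $c$ as in Step 4 of Algorithm 1.

The probabilities are legitimate because $m_i\le1/N+2G_i$. Return the mean $\bar x$ of the points $x_t$ at which the iterations start.

Let $v_t=\gamma g/m_i$, or $v_t=0$ in an idle iteration. Then $\|v_t\|\le\gamma$ and $n\gamma^2\le1$. Let $Q$ be the number of averagings. For every $y\in C$, telescoping $\|x-y\|^2+\|c-y\|^2$ gives
$$\sum_t\langle v_t,x_t-y\rangle+Qr^2/4\le3/2.$$

Let $\bar v_t$ be the conditional mean of $v_t$, and let $\chi_{t,i}$ be the indicator of $\|B_ix_t\|>m_i$. Monotonicity gives $\langle B_ic-B_iy,x_t-y\rangle\ge-2rG_i$. Therefore
$$\langle\bar v_t,x_t-y\rangle\ge\frac\gamma3\Big(\langle By,x_t-y\rangle-2r\sum_iG_i\chi_{t,i}\Big).$$
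The expectation of $\sum_t\gamma\chi_{t,i}/3$ equals the expected sum of $\gamma/m_i$ over the doublings of $m_i$. It is thus at most $2\gamma N$. Also,
$$\mathbb E\sup_{y\in C}\sum_t\langle\bar v_t-v_t,x_t-y\rangle\le\mathbb E\Big\|\sum_t(\bar v_t-v_t)\Big\|\le\gamma\sqrt n\le1.$$
Since $r\gamma N\le1$, these estimates yield
$$\frac{\mathbb E\operatorname{gap}(\bar x)}{3\varepsilon}+\frac{r^2}4\,\mathbb EQ\le7.$$
The number of evaluations is at most $n+N(Q+1)$, which proves the theorem. □

## 5. Examples and lower bounds

In this section $H$ is infinite dimensional and $x_0=0$. Fix an integer $M\ge1$, and put $a=R/\sqrt M$ and $\eta=a/(4M)$. For orthonormal vectors $u_1,\dots,u_M$, write
$$x^{(j)}=\langle x,u_j\rangle,\qquad x^{(0)}=a,\qquad u_0=0,\qquad x^*=a\sum_{j=1}^Mu_j.$$
Thus $\|x^*\|=R$.

A *chain* assigns to each such orthonormal system Borel maps $E_1,\dots,E_M:H\to H$ with two properties:

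- $E_j$ depends only on $u_1,\dots,u_j$.
- For $j\ge2$, $E_jx=0$ whenever $|x^{(j-1)}|,|x^{(j)}|\le\eta/2$.

Given $1\le n\le N$ and a map $\pi:\{1,\dots,M\}\to\{1,\dots,n\}$, put $B_i=\sum_{j:\,\pi(j)=i}E_j$.

**Lemma 5.1.** *Fix a chain and a randomized algorithm that makes at most $nM/16$ evaluations. There are $u_1,\dots,u_M$ and $\pi$ such that the output $x$ satisfies $|x^{(M)}|\le\eta/2$ with probability greater than $1/2$.*

*Proof.* Let the $\pi(j)$ be independent, uniform, and independent of the seed. Let *run $k$* be the execution on the operators built from $E_1,\dots,E_k$ only. All runs use the same seed and the same $\pi$. Run $M$ is the true execution.

We choose the $u_k$ successively. Once $u_1,\dots,u_{k-1}$ are fixed, runs $0,\dots,k-1$ are defined. Their query points and outputs are finitely many random vectors $X$. Orthonormal sequences converge weakly to zero. So there is a unit vector $u_k$, orthogonal to its predecessors, such that all these $X$ satisfy $|X^{(k)}|\le\eta/2$ with probability at least $1-1/(8M)$. Let $\mathcal G$ be the event that this holds for every $k$. Then $\mathbb P(\mathcal G)\ge7/8$.

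Put $t_0=0$. Let $t_k$ be the first time after $t_{k-1}$ at which run $k-1$ evaluates the index $\pi(k)$, with $t_k=\infty$ if there is none. We claim that on $\mathcal G$, runs $k-1$ and $k$ receive the same answers at all times $t<t_k$.

We use induction on $k$, and then on $t$. At time $t$ both runs make the same query $(i,X)$. Their answers can differ only if $i=\pi(k)$ and $E_kX\ne0$. If $i=\pi(k)$ and $t<t_k$, then $t\le t_{k-1}$. So $k\ge2$, and by induction $X$ is also a query point of run $k-2$. Hence $|X^{(k-1)}|,|X^{(k)}|\le\eta/2$ and $E_kX=0$. This proves the claim.

On $\mathcal G\cap\{t_M=\infty\}$, the output is therefore that of run $M-1$, and it satisfies $|x^{(M)}|\le\eta/2$.

Run $k-1$ and the time $t_{k-1}$ are jointly independent of $\pi(k)$. So the event $\{t_{k-1}<\infty,\ t_k\le t_{k-1}+n/8\}$ has probability at most $1/8$. If $t_M<\infty$, then $t_M\le nM/16$, and at least $M/2$ of these events occur. Markov's inequality gives $\mathbb P(t_M<\infty)\le1/4$. The conclusion thus holds with probability at least $5/8$ for random $\pi$, and hence for some fixed $\pi$. □

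Let $\psi_\theta(t)=\operatorname{sgn}(t)\max\{|t|-\theta,0\}$. Both $\psi_\theta(t)$ and $t-\psi_\theta(t)$ are nondecreasing in $t$, and $|t-\psi_\theta(t)|\le\theta$.

**Example 5.2.** The maps
$$E_jx=\frac L{2M}\,\psi_\eta\big(x^{(j)}-x^{(j-1)}\big)(u_j-u_{j-1})$$
form a chain and vanish at $x^*$. Each is the gradient of a convex function and is $(M/L)$-inverse strongly monotone. Hence (2.1) holds for every $\pi$, with $L_i=L|\pi^{-1}(i)|/M$.

Let $w=\sum_jju_j$, so that $\|w\|\le M^{3/2}$. If $|x^{(M)}|\le\eta/2$, then
$$|\langle Bx,w\rangle|=\frac L{2M}\Big|\sum_j\psi_\eta\big(x^{(j)}-x^{(j-1)}\big)\Big|\ge\frac L{2M}\Big(a-\frac\eta2-M\eta\Big)>\frac{La}{4M}.$$
Consequently $\|Bx\|>LR/(4M^3)$.

**Example 5.3.** Let $\beta>0$. For $x\in H$, define recursively
$$s_0=a,\qquad g_j=\psi_{j\eta}\big(x^{(j)}-s_{j-1}\big),\qquad s_j=s_{j-1}+g_j,\qquad E_jx=\beta g_ju_j.$$
Then $|x^{(j)}-s_j|\le j\eta$. If $j\ge2$ and $|x^{(j-1)}|,|x^{(j)}|\le\eta/2$, it follows that $|x^{(j)}-s_{j-1}|\le j\eta$ and $g_j=0$. So these maps form a chain. They vanish at $x^*$.

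Let $\Delta$ denote the difference between the values at two points $x$ and $y$. Both $g_j$ and $x^{(j)}-s_j$ are nondecreasing functions of $x^{(j)}-s_{j-1}$. Therefore
$$\sum_j\Delta g_j\,\Delta x^{(j)}\ge\sum_j\Delta g_j\,\Delta s_j=\frac12(\Delta s_M)^2+\frac12\sum_j(\Delta g_j)^2,$$
and so
$$\|Bx-By\|^2=\sum_j\|E_jx-E_jy\|^2\le2\beta\langle Bx-By,x-y\rangle.\tag{5.1}$$
If $|x^{(M)}|\le\eta/2$, then $|\sum_jg_j|=|s_M-a|>a/2$. Consequently $\|Bx\|>\beta R/(2M)$.

**Theorem 5.4.** *Let $H$ be infinite dimensional, $C=H$ and $\kappa\ge8$. Consider a randomized algorithm that knows $N,L,R,\varepsilon$ and makes at most $b$ evaluations.*

(i) *Suppose that it reaches residual $\varepsilon$ with probability at least $1/2$ on every family that satisfies (2.1) and has a common zero of norm at most $R$. Then*
$$b>\frac1{16}\max\big\{N\lfloor(\kappa/4)^{1/3}\rfloor,\ \lfloor\kappa/4\rfloor\big\}.$$
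*The first of these two bounds holds even if the $B_i$ are required to be gradients of convex functions.*

(ii) *Suppose that it does so when (2.1) is replaced by the condition that, for some unknown positive probability vector $q$,*
$$\sum_i\|B_ix-B_iy\|^2/q_i\le L\langle Bx-By,x-y\rangle,\qquad\forall x,y\in H.\tag{5.2}$$
*Then $b>N\lfloor(\kappa/8)^{1/2}\rfloor/16$.*

*Proof.* (i) Apply Lemma 5.1 to Example 5.2 with $n=N$ and $M=\lfloor(\kappa/4)^{1/3}\rfloor$. Then apply it to Example 5.3 with $n=1$, $\beta=L/2$ and $M=\lfloor\kappa/4\rfloor$. In the second case, (5.1) gives (2.1) with $L_1=L$. In both cases a budget of at most $nM/16$ leaves $\|Bx\|>\varepsilon$ with probability greater than $1/2$.

(ii) Use Example 5.3 with $n=N$, $M=\lfloor(\kappa/8)^{1/2}\rfloor$ and $\beta=L/(4M)$. Take
$$q_i=\frac1{2N}+\frac{|\pi^{-1}(i)|}{2M}.$$
The $E_j$ have mutually orthogonal ranges, and $q_i\ge1/(2M)$ whenever $B_i\ne0$. So (5.1) implies (5.2). Since $\beta R/(2M)\ge\varepsilon$, Lemma 5.1 applies as before. □

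Remark 3.6 and Theorem 5.4(i) together prove (1.4).

**Example 5.5.** The order in Theorem 4.3 is also optimal. Let $C$ be the ball of radius $R=1/2$ about $0$, and let $\varepsilon\le1/32$. If $B$ selects subgradients of a convex function $f$, then the choice $y=(x+x^*)/2$ gives
$$\operatorname{gap}(x)\ge\langle By,y-x^*\rangle\ge f(y)-f(x^*).$$
Suppose that $x\in C$ and $|x^{(M)}|\le\eta/2$. Then $a-y^{(M)}-M\eta\ge3a/16$.

First take $n=N$, and let $E_j$ be the least-norm subgradient of
$$f_j(x)=\frac1{2M}\max\big\{|x^{(j)}-x^{(j-1)}|-\eta,\,0\big\}.$$
This is a chain with $\|E_jx\|\le1/M$. With $f=\sum f_j$ we get $\operatorname{gap}(x)\ge\frac3{64}M^{-3/2}$, which exceeds $\varepsilon$ for $M=\lfloor(32\varepsilon)^{-2/3}\rfloor$.

Next take $n=1$ and the classical function $f(x)=\max_{1\le j\le M}(-x^{(j)}-j\eta)$ of [13]. Put $V_0=0$ and $V_kx=-u_j$, where $j$ is the least maximizer of $-x^{(j)}-j\eta$ over $1\le j\le k$. The maps $E_k=V_k-V_{k-1}$ form a chain, and $B=V_M$ selects unit subgradients of $f$. Here $\operatorname{gap}(x)\ge\frac3{32}M^{-1/2}$, which exceeds $\varepsilon$ for $M=\lfloor(32\varepsilon)^{-2}\rfloor$.

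By Lemma 5.1, reaching gap $\varepsilon$ with probability at least $1/2$ requires a number of evaluations of order at least $N\varepsilon^{-2/3}+\varepsilon^{-2}$.

## 6. Conclusion

For a combination of $N$ inverse strongly monotone operators in an infinite dimensional Hilbert space, with only $L$ and $R$ supplied, the randomized complexity of reaching a small residual is $\Theta(N\kappa^{1/3}+\kappa)$. Krasnoselskii averaging, adaptive sampling and a linesearch on single operators attain this order, and no inertial term or other linesearch improves it.

The bounds concern the residual of the combined problem, not the residuals of the individual inequalities. The absolute constants are large, and we make no claim about practical performance. Under the mean-square condition (5.2), we have proved only a lower bound.
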